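# A least squares proof of the Ye–Zhu optimality conditions for bilevel programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bilevel program with a nonconvex lower level problem can be studied through the combined program, whose constraints involve both the value function and the Karush–Kuhn–Tucker (KKT) conditions of the lower level. For twice continuously differentiable data in finite dimensions, Ye and Zhu showed that weak calmness and MPEC-weak calmness of this program imply multiplier rules involving at most $n+1$ lower level solutions, where $n$ is the number of upper level variables. They assume that a certain set of gradients of the lower level Lagrangian is nonempty and compact, and their proof uses nonsmooth analysis. We prove the same theorem, using only linear algebra and compactness, by minimizing the residual of the multiplier rule. If the least residual were nonzero, its negative would be a direction violating calmness. Under the same assumptions, each calmness condition turns out to be equivalent to its multiplier rule at any feasible point.

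**Key words.** bilevel programming, necessary optimality conditions, weak calmness, value function, least squares

**AMS subject classifications.** 90C46, 90C26

## 1. Introduction.

This paper is concerned with the optimistic bilevel program

$$\text{BLPP}\qquad \min_{x,y}\ F(x,y)\quad\text{s.t.}\quad y\in S(x),\quad G(x,y)\le 0,$$

in which $S(x)$ is the set of global minimizers of $f(x,\cdot)$ subject to $g(x,\cdot)\le0$. The maps $F,f,G,g$ are defined on $\mathbb R^n\times\mathbb R^m$, take values in $\mathbb R,\mathbb R,\mathbb R^q,\mathbb R^p$, respectively, and are twice continuously differentiable. Either $p$ or $q$ may be zero, and no convexity is assumed. Our purpose is to give a short, self-contained proof of the main result of Ye and Zhu [16, Theorem 3.2].

Gradients are column vectors, the Jacobian $\nabla g$ has rows $\nabla g_i^\top$, and $\|\cdot\|$ is the Euclidean norm. A derivative written without an argument is evaluated at the reference point $(\bar x,\bar y)$. We write $e_i$ for the $i$th unit vector. For a finite set $J$ of vectors, $\operatorname{cone}J$ is the set of their nonnegative linear combinations, with $\operatorname{cone}\emptyset=\{0\}$.

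### 1.1. The combined program.

Replacing the lower level problem by its KKT conditions produces a mathematical program with equilibrium constraints (MPEC). Without lower level convexity, the stationary points of this MPEC may miss the solution of BLPP, as Mirrlees [10] showed. One can instead use the value function $V(x):=\inf_y\{f(x,y):g(x,y)\le0\}$, as in [15], but the usual constraint qualifications then fail. Ye and Zhu [16] proposed imposing both kinds of constraint:

$$
\begin{aligned}
\text{CP}\qquad \min_{x,y,u}\quad &F(x,y)\\
\text{s.t.}\quad &f(x,y)-V(x)\le0,\qquad G(x,y)\le0,\\
&\nabla_yf(x,y)+\nabla_yg(x,y)^\top u=0,\\
&g(x,y)\le0,\quad u\ge0,\quad \langle g(x,y),u\rangle=0.
\end{aligned}
$$

For $y\in S(x)$, let $M^1(x,y)$ be the set of lower level multipliers, that is, of vectors $u$ satisfying the last two lines. Put

$$W(\bar x):=\{\nabla_xf(\bar x,y)+\nabla_xg(\bar x,y)^\top u:\ y\in S(\bar x),\ u\in M^1(\bar x,y)\}\subseteq\mathbb R^n .$$

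When this set is nonempty and compact, define for $\mu\ge0$ and $d=(dx,dy)$

$$\Phi_\mu(d):=(\nabla F+\mu\nabla f)^\top d-\mu\min_{\xi\in W(\bar x)}\xi^\top dx. \tag{1.1}$$

The theorem of Ye and Zhu says that if $\Phi_\mu$ is nonnegative on a linearization cone at a local solution of CP, then a multiplier rule holds with at most $n+1$ elements of $W(\bar x)$. The combined approach has been developed further in [9, 11, 13]; see [14] for a survey.

### 1.2. The nonsmooth approach and the least squares approach.

The proof in [16] views $\Phi_\mu$ as the nonsmooth objective of a linearized MPEC. It estimates the generalized gradient of this objective by Danskin's theorem and the Clarke calculus, and obtains the bound $n+1$ from Carathéodory's theorem. The multipliers come from a stationarity theorem for nonsmooth MPECs [16, Theorem 1.1], whose proof is in turn referred to Clarke's multiplier rule [2, Theorem 6.1.1] and the arguments of [8, 12].

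The proof below invokes none of these results, and it does not invoke a separation theorem or Farkas' lemma. We consider all possible residuals of the desired multiplier rule and make two observations.

1. Writing a residual with as few terms as possible gives the bound $n+1$ and also shows that a shortest residual $r$ exists.
2. The vector $-r$ is a linearized feasible direction at which $\Phi_\mu$ is at most $-\|r\|^2$.

Calmness therefore forces $r=0$.

The devices involved are classical. Removing a term by means of a linear relation is Carathéodory's argument [1]. Taking a least squares residual as the required direction is a standard way to prove Farkas' lemma; see Dax [3] and, closest to our argument, Kager [7]. Proposition 3.1 below is a form of the semi-infinite Motzkin alternative (see [5]), and we claim no novelty for its statement. For smooth MPECs, Flegel and Kanzow [4] and Harder [6, Proposition 3.1] obtain multipliers branch by branch from linear duality, which corresponds to the case where $W(\bar x)$ is a single point. The contribution here is to see that the Ye–Zhu theorem is exactly such an alternative, and to prove it with one reduction and one minimization. We are not aware of an earlier elementary proof of the theorem.

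Section 2 shows the idea on a small problem. Section 3 contains the complete proof and is independent of the examples. Section 4 shows that, for a prescribed $\mu$, the number $n+1$ cannot be lowered and compactness cannot be weakened to boundedness.

## 2. An example.

*Example 2.1* (see [16, Example 4.3]). Consider

$$\min\ (x-\tfrac12)^2+(y-2)^2\quad\text{s.t.}\quad 0\le x\le4,\quad y\in\arg\min_y\{y^3-3y:\ x-3-y\le0\}$$

at $(\bar x,\bar y,\bar u)=(1,1,0)$. The lower level solutions at $\bar x$ are $-2$ and $1$, with multipliers $9$ and $0$. Hence $W(\bar x)=\{0,9\}$ and

$$\Phi_\mu(d)=dx-2\,dy-\mu\min\{0,9\,dx\}.$$

If $v$ denotes the increment of $u$, the linearized constraints are $6\,dy-v=0$ and $-v=0$. Give them multipliers $\beta$ and $\eta^u$, and let $\xi$ be a convex combination of the points of $W(\bar x)$. The residual of the multiplier rule in the variables $(x,y,u)$ is then

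$$(1-\mu\xi,\ -2+6\beta,\ -\beta-\eta^u),\qquad \xi\in[0,9],\quad \beta,\eta^u\in\mathbb R .$$

The shortest residual is $r=(\rho,0,0)$, where $\rho=\max\{1-9\mu,0\}$.

For $\mu\ge1/9$ we have $r=0$, and the multiplier rule holds. For $\mu<1/9$ the direction $-r$ satisfies the linearized constraints, and

$$\Phi_\mu(-\rho,0)=-\rho+9\mu\rho=-\|r\|^2<0 .$$

Thus one minimization produces either the multipliers or a direction along which calmness fails. We now show that this always happens when $W(\bar x)$ is nonempty and compact.

## 3. The least squares approach to the combined program.

Fix a feasible point $(\bar x,\bar y,\bar u)$ of CP. Let $I_G:=\{i:G_i(\bar x,\bar y)=0\}$, and divide $\{1,\dots,p\}$ into

$$
\begin{aligned}
I_g&:=\{i:g_i(\bar x,\bar y)=0,\ \bar u_i>0\},\\
I_u&:=\{i:g_i(\bar x,\bar y)<0,\ \bar u_i=0\},\\
I_0&:=\{i:g_i(\bar x,\bar y)=0,\ \bar u_i=0\}.
\end{aligned}
$$

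We abbreviate

$$H:=\nabla\Big(\nabla_yf+\sum_{i=1}^p\bar u_i\nabla_yg_i\Big)\in\mathbb R^{m\times(n+m)},\qquad B:=\nabla_yg\in\mathbb R^{p\times m}.$$

The next two definitions are those of [16, Definitions 3.3–3.5].

**DEFINITION 3.1** (linearization cones). *The cone $\mathcal L$ consists of all $(d,v)\in\mathbb R^{n+m}\times\mathbb R^p$ such that*

$$
\begin{aligned}
&Hd+B^\top v=0,\qquad \nabla G_i^\top d\le0\ \ (i\in I_G),\\
&\nabla g_i^\top d=0\ \ (i\in I_g),\qquad v_i=0\ \ (i\in I_u),\\
&\nabla g_i^\top d\le0,\quad v_i\ge0\ \ (i\in I_0).
\end{aligned}
$$

*The cone $\mathcal L^{MPEC}$ consists of those $(d,v)\in\mathcal L$ with $v_i\nabla g_i^\top d=0$ for all $i\in I_0$.*

**DEFINITION 3.2** (weak calmness). *Let $W(\bar x)$ be nonempty and compact. CP is weakly calm at $(\bar x,\bar y,\bar u)$ with modulus $\mu\ge0$ if $\Phi_\mu(d)\ge0$ for all $(d,v)\in\mathcal L$. It is MPEC-weakly calm there with modulus $\mu$ if this inequality holds for all $(d,v)\in\mathcal L^{MPEC}$.*

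We carry out the minimization first, in notation that leaves out the index sets.

**PROPOSITION 3.1.** *Let $A\subseteq\mathbb R^N$ be finite, and let $K\subseteq\mathbb R^N$ be a nonempty compact subset of an affine subspace of dimension at most $n$. The following are equivalent.*

(a) *$\max_{k\in K}\langle k,z\rangle\ge0$ whenever $\langle a,z\rangle\le0$ for all $a\in A$.*

(b) *$0\in\sum_{i=1}^{n+1}\lambda^ik^i+\operatorname{cone}A$ for some $k^i\in K$ and $\lambda^i\ge0$ with $\sum_{i=1}^{n+1}\lambda^i=1$.*

*Proof.* Taking the inner product with $z$ shows that (b) implies (a). For the converse, let $D$ be the set of all residuals

$$r=\sum_{i=1}^s\lambda^ik^i+\sum_{a\in J}\eta_aa, \tag{3.1}$$

where $s\ge1$, $k^i\in K$, $J\subseteq A$, all coefficients are nonnegative, and $\sum_i\lambda^i=1$.

*Step 1: fewest terms.* Write a given $r\in D$ with $s+|J|$ minimal. Then $s\le n+1$ and $J$ is linearly independent. Otherwise there is a nontrivial relation

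$$\sum_{i=1}^s\alpha^ik^i+\sum_{a\in J}\gamma_aa=0,\qquad\sum_{i=1}^s\alpha^i=0,$$

and we may assume that one of its coefficients is positive. Subtract from (3.1) the largest multiple of this relation that keeps all coefficients nonnegative. This preserves $r$ and $\sum_i\lambda^i$ and removes a term, a contradiction.

Hence $D$ is the finite union of the sets $C+\operatorname{cone}J$, where $J\subseteq A$ is linearly independent and $C$ is the set of convex combinations of $n+1$ points of $K$. The set $C$ is compact, being a continuous image of the product of a simplex and $K^{n+1}$. Each such $\operatorname{cone}J$ is closed, being the image of an orthant under an injective linear map. So $D$ is closed, and it has an element $r$ of least norm.

*Step 2: least norm.* For $a\in A$, $k\in K$, and $t\in[0,1]$, the vectors $r+ta$ and $r+t(k-r)$ belong to $D$. Differentiating their squared norms at $t=0$ gives

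$$\langle a,-r\rangle\le0,\qquad \langle k,-r\rangle\le-\|r\|^2. \tag{3.2}$$

Applying (a) to $z=-r$ yields $0\le-\|r\|^2$. Thus $r=0$ lies in $C+\operatorname{cone}A$, which is (b). ∎

For a local solution of CP, the "only if" statements of the following theorem are [16, Theorem 3.2]. The $x$- and $y$-components of (3.3) are equations (3.13) and (3.14) of that paper.

**THEOREM 3.1.** *Let $(\bar x,\bar y,\bar u)$ be feasible for CP, let $W(\bar x)$ be nonempty and compact, and let $\mu\ge0$. Given $P,Q\subseteq I_0$, consider the system*

$$
\begin{aligned}
0={}&\nabla F+\mu\nabla f-\mu\sum_{i=1}^{n+1}\lambda^i\big(\nabla_xf(\bar x,y^i)+\nabla_xg(\bar x,y^i)^\top u^i,\ 0\big)\\
&+H^\top\beta+\nabla g^\top\eta^g+\nabla G^\top\eta^G,
\end{aligned}\tag{3.3}
$$

$$\eta^G_i\ge0\ \ (i\in I_G),\quad \eta^G_i=0\ \ (i\notin I_G),\quad \eta^g_i=0\ \ (i\in I_u),\quad \eta^g_i\ge0\ \ (i\in P), \tag{3.4}$$

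$$(B\beta)_i=0\ \ (i\in I_g),\qquad (B\beta)_i\ge0\ \ (i\in Q). \tag{3.5}$$

*The unknowns are $\beta\in\mathbb R^m$, $\eta^g\in\mathbb R^p$, $\eta^G\in\mathbb R^q$, and $y^i\in S(\bar x)$, $u^i\in M^1(\bar x,y^i)$, $\lambda^i\ge0$ for $i=1,\dots,n+1$, with $\sum_i\lambda^i=1$.*

(i) *CP is MPEC-weakly calm at $(\bar x,\bar y,\bar u)$ with modulus $\mu$ if and only if the system is solvable for every partition of $I_0$ into $P,Q$.*

(ii) *CP is weakly calm at $(\bar x,\bar y,\bar u)$ with modulus $\mu$ if and only if the system is solvable for $P=Q=I_0$.*

*Proof.* For $P,Q\subseteq I_0$, let $\mathcal L_{P,Q}$ be the set of $(d,v)\in\mathcal L$ with $\nabla g_i^\top d=0$ for $i\in I_0\setminus P$ and $v_i=0$ for $i\in I_0\setminus Q$. Then $\mathcal L=\mathcal L_{I_0,I_0}$, and $\mathcal L^{MPEC}$ is the union of the cones $\mathcal L_{P,Q}$ over all partitions of $I_0$. It therefore suffices to show that $\Phi_\mu\ge0$ on $\mathcal L_{P,Q}$ exactly when (3.3)–(3.5) is solvable.

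The set

$$K:=\{(\nabla F+\mu\nabla f-\mu(\xi,0),\ 0):\ \xi\in W(\bar x)\}\subseteq\mathbb R^{n+m}\times\mathbb R^p$$

is an affine image of the nonempty compact set $W(\bar x)\subseteq\mathbb R^n$. Since $\mu\ge0$, we have $\Phi_\mu(d)=\max_{k\in K}\langle k,(d,v)\rangle$. Also $\mathcal L_{P,Q}=\{z:\langle a,z\rangle\le0\ \ \forall a\in A\}$, where $A$ consists of

$$
\begin{array}{ll}
(\nabla G_i,0),\ \ i\in I_G, & \pm\text{ the rows of }(H\ \ B^\top),\\
(\nabla g_i,0),\ \ i\in P, & \pm(\nabla g_i,0),\ \ i\in I_g\cup(I_0\setminus P),\\
(0,-e_i),\ \ i\in Q, & \pm(0,e_i),\ \ i\in I_u\cup(I_0\setminus Q).
\end{array}
$$

So $\Phi_\mu\ge0$ on $\mathcal L_{P,Q}$ is statement (a) of Proposition 3.1.

The elements of $\operatorname{cone}A$ are exactly the vectors

$$(H^\top\beta+\nabla g^\top\eta^g+\nabla G^\top\eta^G,\ \ B\beta-\eta^u)$$

for which (3.4) holds, $\eta^u_i=0$ on $I_g$, and $\eta^u_i\ge0$ on $Q$. The first block of statement (b) is thus (3.3). Its second block is $\eta^u=B\beta$, which turns the conditions on $\eta^u$ into (3.5). Proposition 3.1 completes the proof. ∎

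*Remark 3.1.* (i) The only property of $W(\bar x)$ used above is that it is a nonempty compact subset of $\mathbb R^n$. If $V$ is Lipschitz near $\bar x$, we may use the Clarke generalized gradient $\partial V(\bar x)$ in its place. This set is nonempty, compact, and convex, and (1.1) becomes the Clarke directional derivative of $F+\mu(f-V)$ [2, Propositions 2.1.1 and 2.1.2]. The sum in (3.3) is then an element of $\partial V(\bar x)\times\{0\}$. The same proof therefore gives [16, Theorem 3.1] as well.

(ii) Under the assumptions of Theorem 3.1, the least residual $r$ for a pair $P,Q$ measures how far calmness fails:

$$\min\{\Phi_\mu(d):\ (d,v)\in\mathcal L_{P,Q},\ \|(d,v)\|\le1\}=-\|r\|.$$

Indeed, (3.1) gives $\Phi_\mu(d)\ge\langle r,(d,v)\rangle\ge-\|r\|$ on this set. By (3.2), whose derivation does not use calmness, the bound is attained at $-r/\|r\|$ if $r\ne0$. If $r=0$, it is attained at the origin.

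## 4. Illustrative examples.

Both examples have $p=q=0$ and $(\bar x,\bar y)=(0,0)$. The first shows that the count obtained in Step 1 is best possible for a prescribed modulus.

*Example 4.1.* Let $m=n$ and $e_0:=0$, and take

$$F(x,y)=\sum_{j=1}^nx_j,\qquad f(x,y)=\langle x,y\rangle+\prod_{j=0}^n\|y-e_j\|^2 .$$

If $y\in S(x)$, then $x_j=f(x,e_j)\ge f(x,y)\ge-\|x\|\|y\|$ for $j=1,\dots,n$. It follows that $x_j\ge|x_j|-2\|x\|\|y\|$, and so $F(x,y)\ge\|x\|(1-2n\|y\|)$. Hence the origin is a local solution of CP.

Here $S(0)=W(0)=\{e_0,\dots,e_n\}$ and $H=(I\ \ 2I)$, so (3.3) reduces to

$$\beta=0,\qquad \mu\sum_i\lambda^iy^i=(1,\dots,1).$$

By Theorem 3.1, CP is weakly calm with modulus $\mu$ exactly when $\mu\ge n$. For $\mu>n$, the total weight on $e_0$ must be $1-n/\mu$, and that on each other $e_j$ must be $1/\mu$. All $n+1$ lower level solutions are needed.

The second example shows that boundedness of $W(\bar x)$ is not enough, even if the minimum in (1.1) is read as an infimum.

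*Example 4.2.* Let $n=m=1$ and

$$F(x,y)=x,\qquad f(x,y)=\frac{xy^2}{1+y^2}+\sin^2(\pi y).$$

For $x<0$, the infimum of $f(x,\cdot)$ equals $x$ and is not attained. Every feasible point therefore has $x\ge0$, and the origin solves CP. We have $S(0)=\mathbb Z$ and

$$W(0)=\{j^2/(1+j^2):\ j\in\mathbb Z\},$$

which is bounded but not closed. With the infimum in (1.1), $\Phi_1(d)=\max\{dx,0\}\ge0$ for all $d$.

However, $H=(0\ \ 2\pi^2)$, so for $\mu=1$ the $x$-component of (3.3) requires $1$ to be a convex combination of points of $W(0)$. This is impossible. The residuals come arbitrarily close to zero, but there is no shortest one.
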